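# Value Channels Make Error Feedback Optimal: Tensor Volumes and the Limit of KV-Cache Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized value cache must serve every query in a prescribed family. Its optimal worst-query error is known for conditionally unbiased encoders. We determine it for all encoders, including vector quantizers that see the whole cache. For every family on $n$ tokens and every value dimension $d\ge\log^2 n$, the optimum equals, up to absolute constants, Chevet's Gaussian bound minimized over volume-preserving linear maps of the token space. Scalar stochastic rounding with linear error feedback attains it, one token at a time. As $d/\log^2 n\to\infty$, no codebook of equal density beats this encoder by more than a factor $\pi\sqrt e+o(1)$. The formula fails when $d\ll\log n$. For bounded values, a log-determinant program gives the optimal storage within $O(1)$ bits per coordinate.

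The lower bound is a theorem of convex geometry. It gives the volume radius of the unit ball of $E\otimes_\varepsilon\ell_2^d$ for every $n$-dimensional normed space $E$, without the logarithmic loss that general convex bodies incur. Its proof uses a new inequality that controls the mean third derivative of a convex function by its mean Hessian.

## 1 Introduction

An attention layer reads its values $V\in\mathbb R^{n\times d}$ through the averages $a^\top V$, where $a=\mathrm{softmax}(Kq)$. If the possible attention vectors form a family $\mathcal A$, then storing $\widehat V$ in place of $V$ costs

$$F_{\mathcal A}(\widehat V-V),\qquad F_{\mathcal A}(X)=\sup_{a\in\mathcal A}\|X^\top a\|_2. \tag{1}$$

Anonymous (2027) showed that independent stochastic rounding minimizes this error among conditionally unbiased grid encoders, and computed its order. That paper also observed that correlated rounding can be better by a factor $\sqrt n$. It asked which families allow such a gain, and how the gain depends on their geometry.

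We answer this for freely chosen spacings, and we compare against every codebook. The answer is the *shaped width*

$$\mathcal W(\mathcal A)=\inf_{|\det L|=1}\mathrm{Ch}(L),\qquad \mathrm{Ch}(L)=\sqrt d\,\sup_{a\in\mathcal A}\|L^\top a\|_2+\mathbb E\sup_{a\in\mathcal A}\langle a,L\gamma\rangle, \tag{2}$$

where $L$ is an $n\times n$ matrix and $\gamma\sim N(0,I_n)$. Error feedback achieves $\mathcal W$ by a short argument. The difficulty is to show that no other encoder does much better.

An optimal codebook is limited only by the volume of the unit ball of $F_{\mathcal A}$. Gaussian noise can fill a convex body badly: for a cube it loses a factor $\sqrt{\log n}$. We prove that the value channels remove this loss for every family. What remains of it is at most a constant times

$$\chi=\max\{1,(\log^2 n/d)^{1/4}\}. \tag{3}$$

For $d=128$ and $n=10^6$, this is about $1.1$.

**Contributions.** (i) A volume law for injective tensor products with a Euclidean factor (Theorem 8). (ii) The optimal error and storage over all encoders, attained by a causal scalar encoder (Corollary 9 and Theorem 11). (iii) The gain from correlated rounding for every family, with a determinant certificate (Propositions 5 and 10). (iv) An inequality between the Gaussian means of the second and third derivatives of a convex function (Theorem 6).

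**Related work.** Error feedback is the mechanism of the nearest-plane algorithm (Babai, 1986), GPTQ (Frantar et al., 2023) and LDLQ (Chee et al., 2023). Zhang & Saab (2026) analyze a stochastic version through convex order. For one quadratic loss and Gaussian sources, feedback with scalar quantization comes close to the information-theoretic limit (Zamir et al., 2008; Lifar et al., 2026). Laus et al. (2026) and Zandieh et al. (2026) study cache quantization under averaged distortions. Our encoder is of this known type. The new statement is its optimality for a supremum over an arbitrary family.

On the geometric side, the classical $\ell$-position bounds the loss between volume and Gaussian mean by $C\log(nd)$ (Pisier, 1989). The order $\sqrt{\log(nd)}$, which is optimal for general bodies, was reached recently (Bizeul, 2026; Paouris & Pathak, 2026). Neither bound improves as $d$ grows. At $d=1$, Theorem 8 gives only this known order. Volumes of tensor products of $\ell_p$ spaces were computed by Schütt (1982) and Giladi et al. (2017), and Klartag & Moshe (2026) use operator balls in their work on Dvoretzky's theorem. Corollary 7 is a basis-free relative of the noise-sensitivity theorem of Benjamini et al. (1999). De et al. (2022) develop analogous questions for convex sets. We know of no earlier form of Theorems 6 and 8.

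## 2 First reduction: correlated rounding becomes a matrix

**Setup.** Let $n\ge2$ and $N=nd$. The family $\mathcal A$ is any compact subset of $\mathbb R^n$ containing a nonzero vector; taking a closure does not change Eq. (1). Until Section 5 we assume that it spans $\mathbb R^n$. Then $F_{\mathcal A}$ and $\mathrm{Ch}$ are norms, and the infimum in Eq. (2) is attained.

We write $G$ for a standard Gaussian $n\times d$ matrix, $\|\cdot\|_2$ for the Euclidean norm of any array, and $\|\cdot\|_{\rm op}$ for the operator norm. The constants $c,C$ and those implicit in $\asymp$ are absolute.

**Definition 1 (Feedback rounding).** Let $L$ be lower triangular with diagonal entries $h_i>0$. In each channel, with values $v_1,\dots,v_n$, the encoder $\mathsf{FR}_L$ computes successively

$$y_i=v_i+\sum_{j<i}L_{ij}\eta_j,\qquad \widehat v_i=\mathsf{SR}_{h_i}(y_i),\qquad \eta_i=(\widehat v_i-y_i)/h_i.$$

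Here $\mathsf{SR}_h$ is unbiased rounding to one of the two adjacent points of $h\mathbb Z$, with fresh randomness.

Token $i$ is stored on one scalar grid and is never rewritten. The output is marginally unbiased, and reading it requires no inverse transform.

**Proposition 2 (Gaussian domination).** For every input $V$ and every convex $f$,

$$\mathbb Ef(\mathsf{FR}_L(V)-V)\le\mathbb Ef\big(\sqrt{\pi/8}\,LG\big).$$

In particular, $\mathbb EF_{\mathcal A}(\mathsf{FR}_L(V)-V)\le\sqrt{\pi/8}\,\mathrm{Ch}(L)$.

The proofs for this section and the next are in Appendix B. Since $\mathrm{Ch}(L)$ depends only on $LL^\top$, the Cholesky factorization supplies a lower triangular minimizer in Eq. (2).

## 3 Second reduction: codebooks become volumes

**Definition 3 (Unrestricted error).** A *codebook* is a set $\mathcal C\subset\mathbb R^{n\times d}$ of density at most one:

$$\limsup_{R\to\infty}\frac{|\mathcal C\cap[-R,R]^N|}{(2R)^N}\le1.$$

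Put

$$\mathcal D^*=\inf_{\mathcal C}\ \sup_V\ \inf_{X\in\mathcal C}F_{\mathcal A}(X-V),\qquad \mathcal D^{\rm FR}=\inf_{\det L=1}\ \sup_V\ \mathbb EF_{\mathcal A}(\mathsf{FR}_L(V)-V).$$

Token grids with $\prod_i h_i=1$ form a codebook. Fixing the density plays the role of fixing the total number of bits, and other densities follow by scaling. Every encoder with outputs in a codebook has worst-input expected error at least $\mathcal D^*$.

Let $\mathcal K=\{X:F_{\mathcal A}(X)\le1\}$. This is the unit ball of $E\otimes_\varepsilon\ell_2^d$, where $E$ is $\mathbb R^n$ with the norm $\sup_{a\in\mathcal A}|\langle a,\cdot\rangle|$. Every $n$-dimensional normed space arises in this way.

**Proposition 4 (Volume bound).** $\ \mathrm{vol}(\mathcal K)^{-1/N}\le\mathcal D^*\le\mathcal D^{\rm FR}\le\sqrt{\pi/8}\,\mathcal W$.

To compare the two ends of this chain we need the optimality condition for Eq. (2). Put

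$$r=\max_{a\in\mathcal A}\|a\|_2,\qquad \phi(y)=\tfrac12\max_{a,a'\in\mathcal A}\langle a-a',y\rangle,\qquad H_\phi=\mathbb E[\nabla\phi(\gamma)\gamma^\top].$$

A *contribution matrix* is a matrix $Z=\sqrt d\,P+H_\phi$, where $P$ is a convex combination of matrices $aa^\top/r$ with $a\in\mathcal A$ and $\|a\|_2=r$.

**Proposition 5 (Isotropic contributions).** The matrices $P$ and $H_\phi$ are positive semidefinite, and every contribution matrix satisfies

$$n(\det Z)^{1/n}\le\mathcal W\le\operatorname{tr}Z=\mathrm{Ch}(I).$$

If $\mathrm{Ch}(I)=\mathcal W$, then some contribution matrix equals $(\mathcal W/n)I$.

This is the usual isotropy of an extremal position. It is the matrix counterpart of the equal-contribution rule of Anonymous (2027). Optimizing the spacings equalizes the diagonal of $Z$, and optimizing the feedback also removes the other entries.

## 4 The structure theorem

If $d\ge n$ or $|\mathcal A|\le e^d$, the first term of $\mathrm{Ch}$ controls the second, and John's ellipsoid already determines the order of the volume radius. For richer families we must understand how the worst query $\nabla\phi(\gamma)$ depends on the noise. Proposition 5 controls its linear part. The next theorem lets us control the nonlinear parts as well.

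**Theorem 6 (Cubic inequality).** Let $p\ge2+\log n$. Let $\psi:\mathbb R^n\to\mathbb R$ be $C^4$ with bounded third and fourth derivatives, and suppose that $\lambda I\preceq\nabla^2\psi\preceq e^p\lambda I$ for some $\lambda>0$. Then

$$\|\mathbb E\nabla^3\psi(\gamma)\|_2\le C\sqrt p\,\|\mathbb E\nabla^2\psi(\gamma)\|_2 .$$

*Proof idea.* Sort the directions by their weight in the third derivative. Positivity of the Hessian controls a block in which two indices have comparable weight. When all three weights differ, Cauchy–Schwarz produces a fourth derivative. Its symmetry lets us move the Hessian onto two indices of equal weight, where positivity applies again (Appendix C). □

**Corollary 7 (Hermite levels of a convex function).** Let $f:\mathbb R^n\to\mathbb R$ be convex and $r$-Lipschitz. Write $\nabla f=\sum_{k\ge0}w_k$ for the Hermite expansion of its gradient, and put $c_k=\mathbb E\|w_k(\gamma)\|_2^2$. With $p=2+\log n$,

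$$\sum_{k\ge1}c_kt^{k-1}\le e^{Cpt}\,(c_1+r^2/n)\qquad(0\le t\le1).$$

**Theorem 8 (Volume law).** For every spanning family and every $d\ge1$,

$$\sqrt{8/\pi}\ \le\ \mathcal W(\mathcal A)\,\mathrm{vol}(\mathcal K)^{1/N}\ \le\ C\chi .$$

As $d/\log^2n\to\infty$, the upper bound improves to $2\sqrt{2\pi e}+o(1)$, uniformly in $\mathcal A$.

*Proof idea.* Work in the optimal position. For each flat direction $\theta\in\{\pm d^{-1/2}\}^d$, the tensor $\nabla\phi(G\theta)\theta^\top$ lies in the polar of $\mathcal K$. So does the average over $\theta$. Two flat directions typically have inner product of order $d^{-1/2}$. By Corollary 7, the average is therefore almost linear in $G$ once $\log n\ll\sqrt d$. The polar thus nearly contains a Gaussian matrix of the right scale, which forces $\mathcal K$ to be small (Appendix D). □

Proposition 4 now gives the main operational result.

**Corollary 9 (Feedback is optimal).** For every spanning family,

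$$c\,\mathcal W/\chi\le\mathcal D^*\le\mathcal D^{\rm FR}\le\sqrt{\pi/8}\,\mathcal W.$$

Hence $\mathcal D^*\asymp\mathcal D^{\rm FR}\asymp\mathcal W$ when $d\ge\log^2n$. As $d/\log^2n\to\infty$, we have $\mathcal D^{\rm FR}\le(\pi\sqrt e+o(1))\,\mathcal D^*$.

**Which families gain.** Let $d\ge\log^2n$. By Theorem 2 and Corollary 8 of Anonymous (2027), the best conditionally unbiased encoder with token spacings $h$ has error of order $\mathrm{Ch}(\operatorname{diag}h)$. Removing every restriction on the encoder therefore gains, up to absolute constants, the factor

$$\frac{\min\{\mathrm{Ch}(L):L\text{ diagonal},\ |\det L|=1\}}{\min\{\mathrm{Ch}(L):|\det L|=1\}}.$$

**Proposition 10 (Two kinds of family).**

(a) Let $\mathcal A$ consist of probability vectors, with $r^2\ge2/n$, and be invariant under a doubly transitive group of token permutations. Then $\mathcal W\ge\mathrm{Ch}(I)/3$.

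(b) Let $\mathcal A$ consist of the rows of an invertible matrix $A$. Then, for every $d$,

$$\mathcal D^*\asymp\mathrm{vol}(\mathcal K)^{-1/N}\asymp\sqrt d\,|\det A|^{1/n},\qquad \mathcal W\asymp(\sqrt d+\sqrt{\log n})\,|\det A|^{1/n}.$$

In case (a), with $d\ge\log^2n$, independent rounding on a uniform grid is optimal up to a constant among all codebooks. The $n$ prefix averages fall under (b). They have $\mathcal D^*\asymp\sqrt d/n$, while every diagonal $L$ of determinant one has $\mathrm{Ch}(L)\ge\sqrt{d/n}$.

**Sharpness.** By (b), the factor $\chi$ in Theorem 8 and in the lower bound on $\mathcal D^*$ cannot be replaced by anything of smaller order than $\max\{1,\sqrt{\log n/d}\}$.

## 5 Third reduction: bits become determinants

Now take $V\in[-1,1]^{n\times d}$; token-dependent ranges can be absorbed into $\mathcal A$. The family need no longer span.

A *code* maps $V$ to a prefix-free binary word and decodes the word to an arbitrary matrix $\widehat V$. Shared randomness is allowed. Let $\mathcal R^*(\delta)$ be the infimum of the worst-input expected length over codes with $\sup_V\mathbb EF_{\mathcal A}(\widehat V-V)\le\delta$. Define

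$$\mathcal P(\delta)=\min\big\{-\log_2\det L:\ L\succ0,\ \ \mathrm{Ch}(L)\le\delta,\ \ \max_i\|L^\top e_i\|_2\le1\big\}.$$

This is a convex program.

**Theorem 11 (Optimal storage).** For every family and every $\delta>0$,

$$d\,\mathcal P(\delta)-N\log_2(C\chi)\ \le\ \mathcal R^*(\delta)\ \le\ d\,\mathcal P(\delta)+5N.$$

The upper bound is attained by feedback rounding followed by a separate prefix code for each coordinate.

*Proof idea.* Adjoining the queries $e_i/\sqrt d$ to $\delta^{-1}\mathcal A$ turns the range constraint into part of the tensor norm. The Shannon lower bound is then a volume, and Theorem 8 converts that volume into a feasible $L$ (Appendix E). □

## 6 Discussion

The dimension at which the volume law becomes valid lies between $\log n$ and $\log^2n$, and we have not closed this gap. We expect $\log n$, the threshold found by Anonymous (2027) for sign noise.

The results choose the spacings together with the feedback. For prescribed spacings, or for two-level grids with no spare range, linear discrepancy also depends on arithmetic, and we do not determine it. Theorem 11 has an additive constant per coordinate, so it does not resolve very low rates. Throughout, the keys are exact and the family is known in advance.

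**Takeaway**

- **One number covers all encoders.** For $d\ge\log^2n$, the optimal worst-query error has the order of the shaped width.
- **Scalar grids suffice.** Vector quantization, bias and lookahead together gain at most a constant factor over error feedback.
- **Correlation helps when contributions are anisotropic.** The gain is the ratio between the diagonal and unrestricted minima of Chevet's bound.

## References

Anonymous. Value channels Gaussianize rounding noise: Tensor geometry of KV-cache quantization. Submitted to *ICLR*, 2027.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.

A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.

I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.

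P. Bizeul. Optimal MM* bounds for convex bodies. arXiv:2607.29458, 2026.

J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

S. Chevet. Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire Maurey–Schwartz*, exposé 19, 1978.

A. De, S. Nadimpalli, R. A. Servedio. Convex influences. *ITCS*, 2022.

E. Frantar, S. Ashkboos, T. Hoefler, D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. *ICLR*, 2023.

O. Giladi, J. Prochno, C. Schütt, N. Tomczak-Jaegermann, E. Werner. On the geometry of projective tensor products. *J. Funct. Anal.* 273, 2017.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

B. Klartag, S. Moshe. A polynomial bound in Dvoretzky's theorem. arXiv:2610.03204, 2026.

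H. Laus, C. Mayrink Verdun, H. Wang, F. du Pin Calmon, F. Krahmer. KV cache compression through the lens of transform coding. arXiv:2608.14191, 2026.

E. Lifar, S. Savkin, O. Ordentlich, Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. Preprint, 2026.

F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.* 29, 1991.

G. Paouris, R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

C. Schütt. On the volume of unit balls in Banach spaces. *Compositio Math.* 47, 1982.

R. Zamir, Y. Kochman, U. Erez. Achieving the Gaussian rate–distortion function by prediction. *IEEE Trans. Inform. Theory* 54, 2008.

A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. *ICLR*, 2026.

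J. Zhang, R. Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. *Inf. Inference* 15, 2026.

## A External results used in the proofs

For an array $E$, a symbol such as $\|E\|_{ai|bj}$ denotes the operator norm of the matrix with row index $(a,i)$ and column index $(b,j)$. For a random matrix, put $\|W\|_{(p)}=(\mathbb E\|W\|_{\rm op}^p)^{1/p}$. For bounded $S\subset\mathbb R^N$, put $g(S)=\mathbb E\sup_{X\in S}\langle G,X\rangle$.

**(E1) Chevet's inequality** (Chevet, 1978; with constant one, Gordon, 1985). $\mathbb EF_{\mathcal A}(LG)\le\mathrm{Ch}(L)$.

**(E2) Noncommutative Khintchine inequality** (Lust-Piquard & Pisier, 1991). Let $p\ge2+\log n$, and let the indices $a,z$ each take at most $n^2$ values. Then

$$\Big\|\Big(\sum_jQ_{azj}\gamma_j\Big)_{a,z}\Big\|_{(p)}\le C\sqrt p\,\max\{\|Q\|_{a|zj},\|Q\|_{z|aj}\}.$$

**(E3) Sudakov and Urysohn inequalities** (see Pisier, 1989). An $\epsilon$-separated subset of $S$ has at most $\exp(Cg(S)^2/\epsilon^2)$ points. For compact convex $S$,

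$$(\mathrm{vol}\,S/\mathrm{vol}\,B_2^N)^{1/N}\le g(S)/\mathbb E\|G\|_2.$$

We also use $\mathrm{vol}(B_2^N)^{1/N}\le\sqrt{2\pi e/N}$ and $\mathbb E\|G\|_2\ge\sqrt{N-1}$.

**(E4) Hermite expansions.** Let $w=\sum_k w_k$ and $c_k=\mathbb E\|w_k(\gamma)\|_2^2$. The function $w^\rho(y)=\mathbb Ew(\rho y+\sqrt{1-\rho^2}\gamma)$ equals $\sum_k\rho^kw_k(y)$. For $\rho<1$, its derivative of order $j$ has squared $L_2$ norm $\sum_k k(k-1)\cdots(k-j+1)\rho^{2k}c_k$. If $\gamma,\gamma'$ are jointly standard Gaussian with cross-covariance $qI$, then $\mathbb E\langle w_k(\gamma),w_l(\gamma')\rangle=\mathbf 1_{k=l}\,q^kc_k$.

## B Proofs for the first two reductions

**Proof of Proposition 2.** By construction $\widehat V-V=L\eta$, where $\eta$ is the $n\times d$ array of normalized rounding errors. Given all earlier entries, an entry of $\eta$ is zero or has the law of $\mathbf 1\{\zeta>\tau\}-s$. Here $\zeta\sim N(0,1)$ and $s=\Pr\{\zeta>\tau\}$. With $\varphi$ the normal density,

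$$\mathbf 1\{\zeta>\tau\}-s=\frac{s(1-s)}{\varphi(\tau)}\,\mathbb E\big[\zeta\mid\mathbf 1\{\zeta>\tau\}\big].$$

A square contains its inscribed disc, so $4s(1-s)=1-\Pr\{|\zeta|\le|\tau|\}^2\le e^{-\tau^2/2}$. The coefficient above is therefore at most $\sqrt{\pi/8}$. By Jensen's inequality, each entry is conditionally dominated in convex order by $\sqrt{\pi/8}\,\zeta$.

Replace the entries by independent Gaussians, starting with the last. Each replacement leaves a convex function of the earlier entries, so the first claim follows. The second follows from (E1). □

**Proof of Proposition 4.** If $\mathcal C+\rho\mathcal K=\mathbb R^N$, count the translates that meet a large cube. Since $\mathcal K$ is bounded and $\mathcal C$ has density at most one, this gives $\rho^N\mathrm{vol}(\mathcal K)\ge1$. The second inequality holds because $\mathsf{FR}_L$ takes values in a codebook when $\det L=1$. The third is Proposition 2 with a triangular minimizer. □

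**Proof of Proposition 5.** The matrix $H_\phi$ is the Hessian at zero of the convex function $y\mapsto\mathbb E\phi(y+\gamma)$, so it is positive semidefinite. The same is clear for $P$.

The second term of $\mathrm{Ch}(L)$ equals $\mathbb E\phi(L\gamma)$. By dominated convergence its gradient at $I$ is $H_\phi$. The first term is a maximum of linear functions over a compact set, and its subgradients at $I$ are the matrices $\sqrt d\,P$. Thus the contribution matrices are exactly the subgradients of the norm $\mathrm{Ch}$ at $I$.

It follows that $\operatorname{tr}Z=\mathrm{Ch}(I)$. It also follows, for every $L\succ0$ of determinant one, that $\mathrm{Ch}(L)\ge\operatorname{tr}(ZL)\ge n(\det Z)^{1/n}$. Such $L$ suffice in Eq. (2).

If $\mathrm{Ch}(I)=\mathcal W$, then $\mathrm{Ch}(I+tM)\ge\mathcal W|\det(I+tM)|^{1/n}$ for all $M$ and $t$, with equality at $t=0$. The directional derivative of $\mathrm{Ch}$ along $M$ is therefore at least $(\mathcal W/n)\operatorname{tr}M$. Hence $(\mathcal W/n)I$ is a subgradient. □

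## C Proof of the cubic inequality

Let $\Omega\subset[n]$ and $0<\beta\le\alpha$. A matrix $B\succeq0$ of any size $m$, together with $m\times n$ matrices $(R_a)_{a\in\Omega}$, is an *$(\alpha,\beta)$-system* if

$$\sum_aR_aR_a^\top\preceq I,\qquad B\preceq\beta I,\qquad \sum_aR_a^\top BR_a\preceq\beta I,\qquad \Big\|\sum_ax_aBR_a\Big\|_2\le\alpha\|x\|_2\ \text{ for all }x.$$

Associate with it the array $E$ and the symmetric random matrix $W$ given by

$$E_{abij}=(R_a^\top BR_b)_{ij},\qquad W_{ab}=\sum_{i,j}E_{abij}(\gamma_i\gamma_j-\delta_{ij}).$$

The first lemma iterates (E2), a standard method for matrix chaos (see Bandeira et al., 2025).

**Lemma 12.** For $p\ge2+\log n$, we have $\|W\|_{(p)}\le C\alpha\big(\sqrt p+p\sqrt{\beta/\alpha}\big)$.

*Proof.* We first show that

$$\|E\|_{a|bij}=\|E\|_{b|aij}\le\alpha,\qquad \|E\|_{j|abi},\ \|E\|_{ai|bj},\ \|E\|_{aj|bi}\le\beta. \tag{4}$$

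The equality comes from the symmetry $(a,i)\leftrightarrow(b,j)$. The four bounds follow in order.

- With $S=\sum_bx_bBR_b$, we have $\sum_a\|R_a^\top S\|_2^2\le\|S\|_2^2\le\alpha^2\|x\|_2^2$.
- For a vector $y$, we have $\sum_{a,b}\|R_a^\top BR_by\|_2^2\le\sum_b\|BR_by\|_2^2\le\beta^2\|y\|_2^2$.
- The matrix for the split $ai|bj$ is $\mathbf R^\top B\mathbf R$, where the block row $\mathbf R=(R_a)_a$ is a contraction.
- If $\sum_a\|x_a\|_2^2=\sum_b\|y_b\|_2^2=1$, then $\sum_{a,b}\langle B^{1/2}R_ay_b,B^{1/2}R_bx_a\rangle\le\beta$ by Cauchy–Schwarz.

Write $E(x,y)$ for the matrix $(\sum_{i,j}E_{abij}x_iy_j)_{a,b}$, and let $\gamma'$ be an independent copy of $\gamma$. The vectors $\gamma_\pm=(\gamma\pm\gamma')/\sqrt2$ are independent standard Gaussians, and

$$E(\gamma,\gamma)-E(\gamma',\gamma')=E(\gamma_+,\gamma_-)+E(\gamma_-,\gamma_+).$$

Jensen's inequality gives $\|W\|_{(p)}\le2\|E(\gamma,\gamma')\|_{(p)}$. Applying (E2) in $\gamma$,

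$$\|W\|_{(p)}\le C\sqrt p\,(\|Q\|_{(p)}+\|Q'\|_{(p)}),\qquad Q_{a,(b,i)}=Q'_{b,(a,i)}=\sum_jE_{abij}\gamma'_j. \tag{5}$$

A second application of (E2), with Eq. (4), gives the preliminary bound $\|W\|_{(p)}\le Cp\alpha$ for every system.

We now use this bound to improve the estimate of $Q$. Write row $a$ of $Q$ as $Q_a\gamma'$, with $Q_a$ a deterministic matrix. Eq. (4) says that

$$\sum_aQ_aQ_a^\top\preceq\beta^2I,\qquad \sum_aQ_a^\top Q_a\preceq\beta^2I,\qquad \Big\|\sum_ax_aQ_a\Big\|_2\le\alpha\|x\|_2.$$

So $\beta I$ and $(Q_a/\beta)_a$ form an $(\alpha,\beta)$-system. Its random matrix is $(QQ^\top-\mathbb EQQ^\top)/\beta$. Since $\mathbb EQQ^\top\preceq\alpha^2I$, the preliminary bound gives

$$\|Q\|_{(p)}^2\le\|QQ^\top\|_{(p)}\le\alpha^2+Cp\alpha\beta.$$

The same argument applies to $Q'$. Substituting in Eq. (5) finishes the proof. □

Now fix $\psi$ as in Theorem 6. Put $\Theta=\nabla^2\psi(\gamma)$, $H=\mathbb E\Theta$ and $T=\mathbb E\nabla^3\psi(\gamma)$. By Gaussian integration by parts, the slices of $T$ are $T_a=\mathbb E[\gamma_a\Theta]$. A subscript $\Omega$ denotes a principal submatrix.

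**Lemma 13 (Exchange of indices).** For every $(\alpha,\beta)$-system with $m=n$,

$$\Big(\sum_{a\in\Omega}\langle T_a,BR_a\rangle\Big)^2\le\operatorname{tr}(HB)\Big[\operatorname{tr}\Big(H\sum_aR_a^\top BR_a\Big)+C\alpha\big(\sqrt p+p\sqrt{\beta/\alpha}\big)\operatorname{tr}H_\Omega\Big].$$

*Proof.* Let $M=\sum_a\gamma_aR_a$. The sum on the left equals $\mathbb E\langle B^{1/2}\Theta^{1/2},B^{1/2}M\Theta^{1/2}\rangle$. Its square is at most $\operatorname{tr}(HB)\,\mathbb E\operatorname{tr}(\Theta M^\top BM)$.

Integration by parts and symmetry of the fourth derivative give

$$\mathbb E[\Theta_{ij}(\gamma_a\gamma_b-\delta_{ab})]=\mathbb E\,\partial_{abij}\psi(\gamma)=\mathbb E[\Theta_{ab}(\gamma_i\gamma_j-\delta_{ij})].$$

Multiplying by $E_{abij}$ and summing,

$$\mathbb E\operatorname{tr}(\Theta M^\top BM)=\operatorname{tr}\Big(H\sum_aR_a^\top BR_a\Big)+\mathbb E\operatorname{tr}(\Theta_\Omega W).$$

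Let $\tau=\operatorname{tr}\Theta_\Omega$. Positivity gives $\operatorname{tr}(\Theta_\Omega W)\le\tau\|W\|_{\rm op}$. The bounds on the Hessian give $\tau\le e^p\,\mathbb E\tau$, and hence $\|\tau\|_{L_{p/(p-1)}}\le e\,\mathbb E\tau$. Apply Hölder's inequality and Lemma 12. □

The next factorization is of the kind that appears in the duality theory of (E2).

**Lemma 14.** Let $(S_a)_{a\in\Omega}$ be symmetric $n\times n$ matrices with $\sum_aS_a^2\preceq\beta^2I$ and $\|\sum_ax_aS_a\|_2\le\alpha\|x\|_2$ for all $x$. There is an $(\alpha,\beta)$-system with symmetric $R_a$ such that

$$S_a=BR_a+R_aB,\qquad \Big\|\sum_aR_aBR_a\Big\|_2\le\|B\|_2\le\Big(\sum_a\|S_a\|_2^2\Big)^{1/2}.$$

*Proof.* Maximize $\sum_a\langle S_a,R_a\rangle$ over symmetric matrices with $\sum_aR_a^2\preceq I$. The constraint is matrix convex, the feasible set is compact, and zero is strictly feasible. There is therefore a Lagrange multiplier $B\succeq0$ with $S_a=BR_a+R_aB$ and $B(I-\sum_aR_a^2)=0$.

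In an eigenbasis of $B$, with eigenvalues $b_i$, we have $(S_a)_{ij}=(b_i+b_j)(R_a)_{ij}$. Hence $\|\sum_ax_aBR_a\|_2\le\|\sum_ax_aS_a\|_2$. Also

$$b_i^2=b_i^2\sum_{a,j}(R_a)_{ij}^2\le\sum_{a,j}(S_a)_{ij}^2\le\beta^2.$$

This gives $B\preceq\beta I$, and so $\sum_aR_aBR_a\preceq\beta I$. Summing the first inequality over $i$ gives the bound on $\|B\|_2$. Finally, for every matrix $Y$,

$$\sum_a\langle Y,R_aBR_a\rangle=\sum_a\langle R_aY,BR_a\rangle\le\|Y\|_2\|B\|_2. \qquad\square$$

**Proof of Theorem 6.** Assume $T\ne0$. We sort the indices of $T$ by scale and exploit its symmetry, a device used by Guan (2024) for third moments in stochastic localization.

*Scales.* By symmetry of $T$, the matrix $D=\sum_aT_a^2$ has entries $D_{ab}=\langle T_a,T_b\rangle$. Rotate coordinates so that $D=\operatorname{diag}(\sigma_a^2)$. The slices $T_a$ are then orthogonal, with norms $\sigma_a$.

Put $\beta_j=2^{-j}\max_a\sigma_a$ and $J=\lceil\log_2n\rceil$. For $0\le j<J$ let $\Omega_j=\{a:\beta_j/2<\sigma_a\le\beta_j\}$, and let $\Omega_J$ contain the remaining indices. Let $\Pi_j$ be the coordinate projection onto $\Omega_j$, and let $\Pi_{\ge j}=\sum_{k\ge j}\Pi_k$. Set $\mu_j=\beta_j\operatorname{tr}H_{\Omega_j}$. Since $\sum_j\beta_j^2|\Omega_j|\le5\|T\|_2^2$,

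$$\mu:=\sum_j\mu_j\le\sqrt5\,\|H\|_2\|T\|_2. \tag{6}$$

With $\ell_0=\lceil\log_2p\rceil$, define

$$x_{ij}=\sum_{a\in\Omega_i}\|\Pi_jT_a\Pi_{\ge j}\|_2^2,\qquad y_i=\sum_{a\in\Omega_i}\|\Pi_{\ge i+\ell_0}T_a\Pi_{\ge i+\ell_0}\|_2^2.$$

Every triple of indices can be permuted so that its scale labels are nondecreasing. Therefore

$$\|T\|_2^2\le6\sum_{0\le j-i<\ell_0}x_{ij}+6\sum_iy_i. \tag{7}$$

*Nearby scales.* Fix $j=i+\ell$ with $0\le\ell<\ell_0$. For $a\in\Omega_i$ take $B=\beta_j\Pi_j$ and $R_a=\Pi_jT_a\Pi_{\ge j}/\beta_j$. Then

$$\sum_aR_aR_a^\top\preceq\Pi_jD\Pi_j/\beta_j^2,\qquad \sum_aR_a^\top BR_a\preceq\Pi_{\ge j}D\Pi_{\ge j}/\beta_j.$$

Together with orthogonality of the slices, this shows that we have a $(\beta_i,\beta_j)$-system. Since $2^\ell<p$, Lemma 13 gives

$$x_{ij}^2\le\mu_j\Big[\sum_{k\ge j}2^{j-k}\mu_k+Cp\,2^{-\ell/2}\mu_i\Big].$$

Take square roots and sum over $i$ by Cauchy–Schwarz. The result is $\sum_ix_{i,i+\ell}\le C\sqrt p\,2^{-\ell/4}\mu$. The first sum in Eq. (7) is thus at most $C\sqrt p\,\mu$.

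*Distant scales.* Apply Lemma 14 to $S_a=\Pi_{\ge i+\ell_0}T_a\Pi_{\ge i+\ell_0}$ for $a\in\Omega_i$, with $\alpha=\beta_i$ and $\beta=\beta_{i+\ell_0}\le\alpha/p$. Symmetry of $T_a$ gives $\sum_a\langle T_a,BR_a\rangle=y_i/2$. Both $\operatorname{tr}(HB)$ and $\operatorname{tr}(H\sum_aR_aBR_a)$ are at most $\nu_i=\|H\|_2\sqrt{y_i}$. By Lemma 13,

$$y_i^2\le4\nu_i(\nu_i+C\sqrt p\,\mu_i).$$

Since $\sum_iy_i\le\|T\|_2^2$, we have $\nu:=\sum_i\nu_i\le\sqrt{J+1}\,\|H\|_2\|T\|_2$. Also $J+1\le Cp$. Cauchy–Schwarz and Eq. (6) now give

$$\sum_iy_i\le2\sqrt{\nu(\nu+C\sqrt p\,\mu)}\le C\sqrt p\,\|H\|_2\|T\|_2.$$

Substituting both estimates in Eq. (7) yields $\|T\|_2^2\le C\sqrt p\,\|H\|_2\|T\|_2$. □

**Proof of Corollary 7.** Assume $r>0$, and let $f_t(y)=\mathbb Ef(y+\sqrt{1-t}\,\gamma)$. Fix $y$ and $t\le1/2$. Put $s=\sqrt{3/4-t}\ge1/2$ and $\lambda=r/n$, and define

$$\psi(x)=4\,\mathbb Ef(y+x/2+s\gamma)+\lambda\|x\|_2^2/2.$$

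This function is smooth, with bounded derivatives of every order at least two. Convexity and one integration by parts give

$$\lambda I\preceq\nabla^2\psi\preceq(\lambda+r/s)I\preceq e^p\lambda I.$$

The Gaussian means of its second and third derivatives are $\nabla^2f_t(y)+\lambda I$ and $\frac12\nabla^3f_t(y)$. Theorem 6 therefore gives

$$\|\nabla^3f_t(y)\|_2^2\le Cp\,\big(\|\nabla^2f_t(y)\|_2^2+r^2/n\big).$$

Let $\Phi(t)=\sum_{k\ge1}kc_kt^{k-1}$. Since $\nabla f_t(\sqrt t\,y)=(\nabla f)^{\sqrt t}(y)$, (E4) shows that

$$\Phi(t)=\mathbb E\|\nabla^2f_t(\sqrt t\,\gamma)\|_2^2,\qquad \Phi'(t)=\mathbb E\|\nabla^3f_t(\sqrt t\,\gamma)\|_2^2.$$

Thus $\Phi'\le Cp(\Phi+r^2/n)$ on $[0,1/2]$, and $\Phi(0)=c_1$. Grönwall's inequality proves the claim on this interval. For $t\ge1/2$, use $\sum_kc_k\le r^2\le e^{2pt}r^2/n$. □

## D Proof of the structure theorem

The lower bound in Theorem 8 is contained in Proposition 4. For the upper bound, let $L$ attain Eq. (2) and replace $\mathcal A$ by $L^\top\mathcal A/\mathcal W$. This leaves $\mathcal W\,\mathrm{vol}(\mathcal K)^{1/N}$ unchanged and makes $\mathrm{Ch}(I)=\mathcal W=1$. By Proposition 5,

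$$\sqrt d\,P+H_\phi=I/n,\qquad 0\preceq H_\phi\preceq I/n,\qquad r\le1. \tag{8}$$

Put $p=2+\log n$, $\kappa=p/\sqrt d$ and $\mathbb B=\sqrt N\,B_2^N$.

**Lemma 15 (Truncated width).** If $0<\rho\le1$ and $\kappa\rho^2\le1$, then for every $R>0$,

$$g(\mathcal K\cap R\mathbb B)\le N\,(1+\rho^{-1}+C\kappa\rho^2R).$$

*Proof.* The map $w=\nabla\phi$ is odd and takes values in $\operatorname{conv}(\mathcal A\cup-\mathcal A)$. Its Hermite expansion has only odd terms, and $w_1(y)=H_\phi y$. By Eq. (8), $c_1+r^2/n\le2/n$.

Let $\xi(t)=\sum_{k\ge3}c_kt^k$. Corollary 7 gives $\xi(t)\le2te^{Cpt}/n$. For $t\le1/p$ we also have $\xi(t)\le(pt)^3\xi(1/p)$. Together these give

$$\xi(t)\le Cp^2t^3e^{Cpt}/n\qquad(0\le t\le1). \tag{9}$$

Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and define

$$Y=\frac d\rho\,\mathbb E_\theta\big[w^\rho(G\theta)\,\theta^\top\big].$$

The values of $w^\rho$ also lie in $\operatorname{conv}(\mathcal A\cup-\mathcal A)$. Hence $\langle Y,X\rangle\le d/\rho$ for every $X\in\mathcal K$.

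Since $d\,\mathbb E\theta\theta^\top=I$, we can write $Y=H_\phi G+\Delta$, where $\Delta$ collects the levels $k\ge3$. Let $q=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$. By (E4) and Eq. (9),

$$\mathbb E\|\Delta\|_2^2=\frac{d^2}{\rho^2}\,\mathbb E\big[|q|\,\xi(\rho^2|q|)\big]\le\frac{Cp^2\rho^4}{n}\,\mathbb E\big[(\sqrt d\,q)^4e^{C\kappa\rho^2\sqrt d\,|q|}\big].$$

The variable $\sqrt d\,q$ is a normalized sum of independent signs, and $\kappa\rho^2\le1$. The last expectation is therefore bounded by an absolute constant, and

$$\mathbb E\|n\Delta\|_2\le C\kappa\rho^2\sqrt N.$$

Next, for $a\in\mathcal A$ with $\|a\|_2=r$ and $X\in\mathcal K$, we have $\langle aa^\top G/r,X\rangle\le\|G^\top a/r\|_2$. It follows that $\mathbb E\sup_{X\in\mathcal K}\langle PG,X\rangle\le\sqrt d$.

Finally, Eq. (8) gives

$$G=n\sqrt d\,PG+nY-n\Delta.$$

On $\mathcal K\cap R\mathbb B$, the three terms contribute at most $N$, $N/\rho$ and $C\kappa\rho^2RN$. □

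**Proof of Theorem 8.** Let $M(R)$ be the least number of translates of $R\mathbb B$, centered in $\mathcal K$, that cover $\mathcal K$. For $X\in\mathcal K$,

$$\mathcal K\cap(X+2R\mathbb B)\subset X+2(\mathcal K\cap R\mathbb B).$$

Take a maximal $R\sqrt N$-separated subset of each such piece. By (E3),

$$\log M(R)\le\log M(2R)+C\,\frac{g(\mathcal K\cap R\mathbb B)^2}{R^2N}.$$

Put $\chi_0=\max\{1,\sqrt\kappa\}\le2\chi$. For $R=s\chi_0$ with $s\ge1$, use Lemma 15 with $\rho=s^{-1/3}/\chi_0$. It gives $g(\mathcal K\cap R\mathbb B)\le CN\chi_0s^{1/3}$. Since $\mathcal K$ is bounded, $M(R)=1$ for large $R$. Summing over dyadic radii gives

$$\log M(s\chi_0)\le CNs^{-4/3}\qquad(s\ge1). \tag{10}$$

With $s=1$, we obtain $\mathrm{vol}(\mathcal K)\le e^{CN}\mathrm{vol}(\chi_0\mathbb B)\le(C\chi)^N$.

For the asymptotic constant, let $\kappa\to0$. Then $N\to\infty$ and eventually $\chi_0=1$. By symmetry and the Brunn–Minkowski inequality, $\mathrm{vol}(\mathcal K\cap(X+R\mathbb B))\le\mathrm{vol}(\mathcal K\cap R\mathbb B)$ for all $X$. Combine this with Eq. (10), Urysohn's inequality, and Lemma 15 with $\rho=1$. For $R\ge1$,

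$$\mathrm{vol}(\mathcal K)^{1/N}\le e^{CR^{-4/3}}\,(2+C\kappa R)\sqrt{2\pi e}\,\sqrt{N/(N-1)}.$$

The choice $R=\kappa^{-1/2}$ makes the right side $2\sqrt{2\pi e}+o(1)$. □

**Proof of Proposition 10.** (a) Averaging a contribution matrix over the group gives an invariant contribution matrix $Z$. By double transitivity, $Z$ has one eigenvalue $z_1$ on the constant vectors and one eigenvalue $z_2$ on their orthogonal complement.

Every $a\in\mathcal A$ sums to one, so $H_\phi\mathbf 1=0$ and

$$z_1=\frac{\sqrt d}{nr}\le\frac{\sqrt d\,r}{2}\le\frac{\mathrm{Ch}(I)}{2}.$$

The identity $\operatorname{tr}Z=\mathrm{Ch}(I)$ then gives $nz_2\ge\mathrm{Ch}(I)/2$. Since $r\le1$ and $\mathrm{Ch}(I)\le\sqrt d+\sqrt n$, we also have $nz_1\ge\mathrm{Ch}(I)/(2n)$. By Proposition 5, $\mathcal W\ge\frac12n^{-1/n}\mathrm{Ch}(I)\ge\mathrm{Ch}(I)/3$.

(b) We have $\mathrm{Ch}_{\mathcal A}(L)=\mathrm{Ch}_{\{e_i\}}(AL)$, and part (a) gives $\mathcal W(\{e_i\})\asymp\sqrt d+\sqrt{\log n}$. This proves the formula for $\mathcal W$. Next, $\mathrm{vol}(\mathcal K)=|\det A|^{-d}\,\mathrm{vol}(B_2^d)^n$. The codebook $|\det A|^{1/n}A^{-1}\mathbb Z^{n\times d}$ has error at most $\frac12\sqrt d\,|\det A|^{1/n}$, which matches Proposition 4. □

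## E Proof for the third reduction

**Upper bound in Theorem 11.** Replace an optimal $L$ by the Cholesky factor of $LL^\top$. This preserves the determinant, the row norms and $\mathrm{Ch}(L)$. By Proposition 2, $\mathsf{FR}_L$ has expected error at most $\delta$.

The row constraint gives $h_i\le1$. The $\eta_j$ are martingale differences bounded by one, so $\mathbb E|\widehat v_i|\le1+\|L^\top e_i\|_2\le2$.

Encode the integer $z=\widehat v_i/h_i$ with a Rice code. Write its sign, then the lowest $k=\lceil\log_2(1/h_i)\rceil$ bits of $|z|$, then $\lfloor|z|/2^k\rfloor$ in unary with a stop bit. The length is at most $\log_2(1/h_i)+3+|\widehat v_i|$. Summing over all coordinates gives expected length at most $d\,\mathcal P(\delta)+5N$.

**Lower bound.** The family $\mathcal A'=\delta^{-1}\mathcal A\cup\{e_i/\sqrt d:i\le n\}$ spans $\mathbb R^n$. Let $\mathcal K'$ be its tensor ball and $\mathcal W'$ its shaped width. If $L\succ0$ attains $\mathcal W'$, then $L/\mathcal W'$ is feasible for $\mathcal P(\delta)$. Hence

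$$d\,\mathcal P(\delta)\le N\log_2\mathcal W'. \tag{11}$$

Take any code of error at most $\delta$, and let $V$ be uniform on the cube. Replace the decoded matrix by a nearest point of the cube in the seminorm $F_{\mathcal A}$. This at most doubles the error. The resulting error matrix $X$ has entries in $[-2,2]$, so $\mathbb EF_{\mathcal A'}(X)\le4$.

Condition on the word and on all the randomness of the code. Compare the conditional law of $X$ with the density proportional to $e^{-NF_{\mathcal A'}/4}$, whose normalizing constant is

$$N!\,(4/N)^N\,\mathrm{vol}(\mathcal K')\le4^N\mathrm{vol}(\mathcal K').$$

Nonnegativity of relative entropy bounds the conditional differential entropy of $V$ by $\log_2\mathrm{vol}(\mathcal K')+N\log_2(4e)$ bits. Its unconditional differential entropy is $N$ bits. The expected length of a prefix code is at least the mutual information, which is the difference of the two entropies. The expected length is therefore at least

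$$-\log_2\mathrm{vol}(\mathcal K')-N\log_2(2e)\ \ge\ N\log_2\mathcal W'-N\log_2(C\chi),$$

where the inequality is Theorem 8. Eq. (11) completes the proof. □
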